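# Exact Disclosure under Repeated Conditional Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional masking replaces each of $n$ sensitive values, with probability $p$, by the value of another individual, and otherwise adds normal noise to it. We ask how many independent maskings of one data-set allow an intruder to name an individual's value exactly. We keep $p$ and the noise variance fixed, take the data to be i.i.d. with a bounded, almost everywhere continuous density $g$, and let the intruder see only the masked columns. Because a row never receives its own value, the answer is $\frac{n}{2p}(\log n-\log\log n)+O(n)$. We find the limit of the best possible success probability throughout this window. It equals one precisely where $g$ does not exceed an explicit level. The whole data-set is disclosed after $\frac{n}{4p}(3\log n-\log\log n)+O(n)$ releases, with a Gumbel limit law. If a row is allowed to draw itself, the two numbers rise to the orders $n^2$ and $n^4$.

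## 1 Introduction

A sensitive numerical variable is commonly protected by exchanging values between individuals, as in Dalenius and Reiss (1982) [1], or by adding noise, as in Fuller (1993) [2]. The conditional masking of Ghatak and Roy (2018) [3] tosses a coin for each individual to decide between the two. When a value is exchanged, the donor is chosen among the *other* individuals, so nobody is ever published with their true value.

Their analysis concerns a single release. Suppose that the same data-set is masked afresh whenever it is requested. An intruder then collects two kinds of evidence about each row:

(i) noisy entries, which say roughly where its value lies;

(ii) swapped entries, each of which names a true value that the row does not have.

Averaging the first kind soon gives a good approximation. We ask when the intruder can attach the exact value to the row, and whether the rule against drawing oneself delays this or hastens it. It hastens it by a power of $n$.

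The danger of combining releases is well known; see Dinur and Nissim (2003) [4] and Ganta, Kasiviswanathan and Smith (2008) [5]. Evidence of the second kind is collected on purpose in the negative surveys of Esponda and Guerrero (2009) [6].

Mathematically, our question is one of recovering a hidden matching. This subject goes back to DeGroot, Feder and Goel (1971) [7], and recent work is reviewed in [8]. For independent edge weights, Semerjian, Sicuro and Zdeborová (2020) [9] used belief propagation to predict the optimal error and the threshold for almost complete recovery. Moharrami, Moore and Xu (2021) [10] found the error of the maximum likelihood matching for exponential weights. Ding, Wu, Xu and Yang (2023) [11] proved the predicted threshold by constructing long alternating cycles. Matching from evidence of kind (i) alone was studied by Kunisky and Niles-Weed (2022) [12], and its posterior on the line by Fan, Wee and Yang (2026) [13].

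These results do not cover repeated conditional masking, where the weights are dependent, most edges are deleted, and the difficulty varies with the density of the data. For this model we determine the threshold and also the limiting optimal risk in the whole phase of partial recovery. The limit is given by the recursion of [9], and the threshold is a local form of the criterion of [9, 11]. The main step is a proof that no intruder does asymptotically better than a local one. It compares the posterior with a model of partial matchings and needs no construction of cycles.

Section 2 describes the model and states the results. Section 3 evaluates them for the design used in [3], and Section 4 concludes. All proofs are in the Appendix.

## 2 Basic Problem

Let $X_1,\dots,X_n$ be i.i.d. with a density $g$ on $\mathbb R$. Throughout, $g$ is bounded and continuous almost everywhere, $p\in(0,1)$ and $\sigma>0$ are fixed, and $q=1-p$. One release consists of

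$$
Z_i=\begin{cases}X_{J_i}&\text{with probability }p,\\ X_i+Y_i&\text{with probability }q,\end{cases}\qquad 1\le i\le n, \tag{1}
$$

where $J_i$ is uniform on $\{1,\dots,n\}\setminus\{i\}$, $Y_i\sim N(0,\sigma^2)$, and all choices are independent.

The intruder sees $r$ releases made independently from the same $X_1,\dots,X_n$, with the rows in the same order. The intruder knows $p$, $\sigma$ and $g$, and has no other information. For a Borel set $C$ define

$$
D_n(r,C)=\sup_\tau\Pr[\tau=X_1,\ X_1\in C],\qquad
D_n^{\rm all}(r)=\sup_\tau\Pr[\tau=(X_1,\dots,X_n)],
$$

where $\tau$ runs over all estimators based on the releases. By symmetry, $D_n(r)=D_n(r,\mathbb R)$ is also the largest expected fraction of values that can be named exactly. All these risks are non-decreasing in $r$.

We write $\phi_s$ for the $N(0,s^2)$ density, $\phi=\phi_1$, and $U$ for a standard normal variable. We put $\varepsilon_M=\Pr[|U|>M]$.

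### 2.1 What the Releases Reveal

Let $r$ be of order $n\log n$. Noisy entries never coincide, while with high probability every true value is copied many times. The intruder therefore obtains the unordered list of true values and can tell the two kinds of entries apart.

The noisy entries of row $i$ have an average $W_i$, whose error has standard deviation about $s=\sigma/\sqrt{qr}$. The listed values that never appeared in row $i$ form a set $S_i$. This set contains $X_i$, and it contains any other given value with probability about $\theta=e^{-pr/n}$.

Form a bipartite graph between rows and listed values. Join row $i$ to each $x\in S_i$, and give the edge the *mark* $(W_i-x)/s$. The $n$ edges $(i,X_i)$ are *true* and the others are *false*. Near a point $x$, the marks of the false edges at a vertex have intensity about $ns\theta\, g(x)$. So the critical range is the one in which $ns\theta$ is of order one. In that range, each of the two kinds of evidence by itself leaves a typical row with $n^{1/2+o(1)}$ candidates.

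### 2.2 The Disclosure Curve

Fix $\mu>0$ and let $\zeta=\mu/\phi(U)$. Define laws on $[0,\infty)$ by $A_0=1$ and

$$
-\log E e^{-tA_{k+1}}=E\big[V_k(1-e^{-t/V_k})\big],\qquad V_k=\zeta A_k,\quad t>0, \tag{2}
$$

where the two factors of $V_k$ are independent. Lemma 5.1 shows that these laws exist and converge weakly to the law of a variable $A$. With $V=\zeta A$, again with independent factors, put

$$
F(\mu)=Ee^{-m(V)},\qquad m(v)=E[V\,\mathbb I(V<v)]. \tag{3}
$$

Set $F(0)=1$. The function $F$ does not depend on $g$, $p$ or $\sigma$.

**Theorem 2.1.** *The function $F$ is positive and continuous, and $F(\mu)\to0$ as $\mu\to\infty$. Moreover, $F(\mu)=1$ if and only if $\mu\le(8\pi)^{-1/2}$.*

### 2.3 Disclosure of One Record

Our main result is the following.

**Theorem 2.2.** *Let*

$$
r=\frac np\Big(\frac12\log n-\frac12\log\log n+c_n\Big),\qquad c_n\to c\in\mathbb R,
$$

*and put $\lambda=\sigma\sqrt{2p/q}\;e^{-c}$. Then for every Borel set $C$,*

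$$
D_n(r,C)\longrightarrow\int_C F(\lambda g(x))\,g(x)\,dx .
$$

*The limit equals $\Pr[X_1\in C]$ if and only if*

$$
g(x)\le\frac{e^{c}}{4\sigma}\sqrt{\frac{q}{\pi p}}\quad\text{for almost every }x\in C. \tag{4}
$$

*In particular, $D_n(r)\to1$ if and only if $c\ge c^*=\log\big(4\sigma\|g\|_\infty\sqrt{\pi p/q}\big)$. If instead $c_n\to-\infty$, then $D_n(r)\to0$.*

For a unimodal density, the region of almost complete disclosure thus moves from the tails towards the mode, and reaches it at a finite value of $c$. The noise level affects only the third term of the threshold. Raising the swapping probability lowers the leading term.

The limit is approached by a simple rule. Choose $k$ and $M$, keep the edges with marks in $[-M,M]$, and take the neighbourhood of radius $k$ about row $i$. With high probability it is a tree. Put $R=1$ at depth $k$, and work towards the root by

$$
R(v)=\varepsilon_M+\sum_{v'\text{ child of }v}\frac{\phi(u_{v'})}{\mu R(v')}, \tag{5}
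$$

where $u_{v'}$ is the mark of the edge leading to $v'$ and $\mu=\lambda g(W_i)$. Name the child of the root with the largest $\phi(u_{v'})/R(v')$. We show that, for large $k$ and $M$, this rule comes arbitrarily close to the limit in Theorem 2.2. In the proof it is applied after a vanishing fraction of the entries has been discarded, as in Lemma 5.2.

### 2.4 Disclosure of the Whole Data-Set

The last records to be resolved come in pairs: two individuals with close values, neither of whom has yet received the value of the other.

**Theorem 2.3.** *If $r=\frac np\big(\frac34\log n-\frac14\log\log n+c_n\big)$ with $c_n\to c\in\mathbb R$, then*

$$
D_n^{\rm all}(r)\longrightarrow\exp\Big(-2\sigma\sqrt{\frac{p}{3\pi q}}\;e^{-2c}\int g^2\Big).
$$

### 2.5 Allowing a Row to Draw Itself

Now let $J_i$ in (1) be uniform on all of $\{1,\dots,n\}$. This leaves the marginal law of $Z_i$ unchanged, and hence preserves the unbiasedness of the raw moment and distribution function estimators of [3].

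**Theorem 2.4.** *For the modified procedure, $D_n(r)\to0$ if $r/n^2\to0$, and $D_n(r)\to1$ if $r/n^2\to\infty$. The same holds for $D_n^{\rm all}(r)$ with $n^4$ in place of $n^2$.*

These are the scales familiar from geometric matching on the line [12]. We include the theorem to measure the effect of the rule $J_i\ne i$.

## 3 An Example

The simulations in [3] use Laplace data with centre $10$ and scale $1000$, with $\sigma=1000$ and $p=0.6$. For this design, $c^*=\frac12\log(6\pi)\approx1.47$. When $c<c^*$, condition (4) reads

$$
|x-10|\ge1000\,(c^*-c).
$$

These two tails contain a fraction $e^{c-c^*}$ of the individuals, and almost all of them are disclosed exactly. In every interval between the two tails, the limiting success rate lies strictly between $0$ and $1$. The limit in Theorem 2.3 is $\exp(-e^{-2c}/\sqrt{8\pi})$.

At $n=2000$, the value $c=c^*$ corresponds to about $14{,}000$ releases, whereas $n^2$ is four million. This figure only evaluates the asymptotic formula; we do not bound the error at finite $n$.

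## 4 Conclusion

A rule that prevents a true value from appearing in its own row also allows that value to be found by elimination. In conditional masking, elimination and averaging together reduce the number of releases needed to name most values from order $n^2$ to about $n\log n/(2p)$. The number needed for all values falls from order $n^4$ to about $3n\log n/(4p)$.

These numbers are large, so the results concern services that mask on request rather than a single publication. Such a service can remove the effect by letting a row draw itself. Storing one masked copy and reusing it prevents averaging as well.

We have not treated rounded data, or an intruder who also sees correlated variables. We have also not determined how fast $1-F(\mu)$ vanishes as $\mu$ decreases to $(8\pi)^{-1/2}$.

## 5 Appendix

We first describe the tree behind the function $F$. Fix $\mu>0$, and define two laws $\mathbb P_0,\mathbb P_1$ of rooted trees with marked edges.

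- Under $\mathbb P_0$, the root has *false* children whose marks form a Poisson process of rate $\mu$ on $\mathbb R$. Each of them carries an independent $\mathbb P_1$-tree.
- Under $\mathbb P_1$, the root has in addition one *true* child, with an independent $N(0,1)$ mark, which carries an independent $\mathbb P_0$-tree.

For $0<M\le\infty$, let $\mathcal T_{k,M}$ be the part reached from the root in at most $k$ steps along edges with marks in $[-M,M]$. It records the marks, but not which children are true. Let $F_{k,M}(\mu)$ be the largest $\mathbb P_1$-probability of picking out the true child of the root among the children seen in $\mathcal T_{k,M}$. Let $R_k$ be the value of (5) at the root, with $R_0=1$.

We use the Mecke formula [14, Theorem 4.1]: if $\Pi$ is a Poisson process with $\sigma$-finite intensity $\nu$ and $f\ge0$, then

$$
E\sum_{y\in\Pi}f(y,\Pi)=\int Ef(y,\Pi+\delta_y)\,\nu(dy).
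$$

**Lemma 5.1.** *The two laws of $\mathcal T_{k,M}$ are equivalent, with $d\mathbb P_1/d\mathbb P_0=R_k$, and the rule of Section 2.3 attains $F_{k,M}$. For $M=\infty$, the $\mathbb P_0$-laws of $R_k$ satisfy (2) and converge to a law with $EA\le1$. Finally, $F_{k,M}$ is non-decreasing in $k$ and $M$, with supremum $F$.*

*Proof.* The first claim is trivial for $k=0$; assume it for $k$. Under $\mathbb P_0$, the pairs (mark, subtree seen to depth $k$) of the visible children form a Poisson process $\Pi$ with intensity $\mu\,\mathbb I(|u|\le M)\,du\otimes\mathbb P_1$. Under $\mathbb P_1$, nothing is added with probability $\varepsilon_M$. Otherwise one pair is added, whose sub-probability law has density $y=\phi(u)/(\mu R_k)$ with respect to this intensity. By the Mecke formula,

$$
E_1[f(\text{true child},\Pi);\ \text{true child visible}]=E_0\sum_{v\in\Pi}y_v f(v,\Pi).
$$

Hence the likelihood ratio at depth $k+1$ is $\varepsilon_M+\sum_v y_v=R_{k+1}$. It is positive, because either $\varepsilon_M>0$ or there are infinitely many children. Also, $v$ is the true child with conditional probability $y_v/R_{k+1}$. So the largest $y_v$ is the best choice.

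Take $M=\infty$, and let $A_k$ have the $\mathbb P_0$-law of $R_k$. The numbers $y_v$ of the false children form a Poisson process with intensity $\nu_k$ given by

$$
\int f\,d\nu_k=\mu\int E\Big[A_k f\Big(\frac{\phi(u)}{\mu A_k}\Big)\Big]du=E[V_kf(1/V_k)]. \tag{6}
$$

Their sum has the law of $A_{k+1}$, which gives (2). Under $\mathbb P_0$, $R_k$ is a non-negative martingale of mean one, so it converges and $EA\le1$.

The true child has $y$ distributed as $1/V_k$, independently of the false children. By (6), its value is the largest with probability

$$
F_{k+1,\infty}=Ee^{-m_k(V_k)},\qquad m_k(v)=E[V_k\,\mathbb I(V_k<v)].
$$

Since $\zeta$ has a continuous law, $V$ has no atom in $(0,\infty)$. Thus $m$ is continuous, and $V_k\Rightarrow V$ implies $m_k\to m$ pointwise. By monotonicity the convergence is locally uniform. So $F_{k,\infty}\to F$.

Monotonicity in $k$ and $M$ is clear. Number the children by increasing $|u|$. As $M\to\infty$, the $\sigma$-fields of $\mathcal T_{k,M}$ increase to that of $\mathcal T_{k,\infty}$, so the conditional law of the number of the true child converges. Since $\varepsilon_M\to0$, we get $F_{k,M}\to F_{k,\infty}$. ∎

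### 5.1 Proof of Theorem 2.1

Put $b=E\sqrt\zeta=\sqrt\mu\int\sqrt\phi=(8\pi)^{1/4}\sqrt\mu$, and let $\Psi(t)=-\log Ee^{-tA}$. The function $v(1-e^{-t/v})$, taken as $0$ at $v=0$, is bounded and continuous. So (2) gives

$$
\Psi(t)=E[V(1-e^{-t/V})],\qquad V=\zeta A. \tag{7}
$$

Call any law on $[0,\infty)$ with mean at most one that satisfies (7) a *solution*.

**Step 1: if $b\le1$, the only solution is $0$.** Differentiating (7) gives $E[Ae^{-tA}]=Ee^{-tA}\,Ee^{-t/V}$. Integrating against $(\pi t)^{-1/2}dt$ gives

$$
E\sqrt A=E\sqrt{\frac{V}{1+VA'}},
$$

where $A'$ is a copy of $A$ independent of $V$. Unless $A=0$ almost surely, the right side is strictly less than $E\sqrt V=bE\sqrt A$. This is impossible when $b\le1$.

**Step 2: if $b>1$, the limit $A$ is not $0$.** By Lemma 5.1,

$$
E[A_{k+1}f(A_{k+1})]=Ef(A_{k+1}+1/V_k),
$$

with independent summands on the right. Let $T_k(t)=E[tA_k/(1+tA_k)]$. Using $1+x+y\le(1+x)(1+y)$ for $x,y\ge0$, we obtain

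$$
T_{k+1}(t)=E\frac{t}{1+tA_{k+1}+t/V_k}\ \ge\ t\,(1-T_{k+1}(t))\,ET_k(\zeta/t).
$$

In terms of $w_k(y)=e^{-y/2}T_k(e^y)$, this is

$$
w_{k+1}(y)\ge(1-T_{k+1}(e^y))\,\mathcal Kw_k(y),\qquad
\mathcal Kw(y)=E\big[\sqrt\zeta\,w(\log\zeta-y)\big]. \tag{8}
$$

Regard $\mathcal K$ as an operator on $L^2[-y_0,y_0]$, extending functions by zero. It is bounded and self-adjoint, and it preserves non-negativity. Further,

$$
b_0:=\frac{\langle1,\mathcal K1\rangle}{\langle1,1\rangle}
=E\Big[\sqrt\zeta\Big(1-\frac{|\log\zeta|}{2y_0}\Big)_+\Big]
$$

exceeds $1$ when $y_0$ is large. Jensen's inequality for the spectral measure gives $\langle1,\mathcal K^{2j}1\rangle\ge2y_0b_0^{2j}$.

Suppose that $A=0$, and fix $\gamma\in(1/b_0,1)$. There is $k_0$ such that $1-T_k(e^y)\ge\gamma$ for all $k\ge k_0$ and $|y|\le y_0$. On this interval $w_{k_0}$ has a positive lower bound $w_*$. Iterating (8) gives

$$
\langle1,w_{k_0+2j}\rangle\ge2y_0w_*(\gamma b_0)^{2j}\to\infty.
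$$

This contradicts $w_k\le e^{y_0/2}$.

By (3), $F>0$. Since $V$ has no positive atom, $F=1$ exactly when $V=0$ almost surely. Steps 1 and 2 therefore prove the last assertion of the theorem.

**Step 3: $\Psi(t)$ is non-decreasing in $\mu$.** Let $\mathcal C$ be the class of bounded, Lipschitz, concave, non-decreasing functions $f$ on $[0,\infty)$ with $f(0)=0$. It is closed under rescaling of the argument and under $f(v)\mapsto vf(1/v)$. We show by induction that $Ef(A_k)$ is non-decreasing in $\mu$ for every $f\in\mathcal C$. The case $k=0$ is trivial.

Let $\mu<\mu'$, with intensities $\nu_k,\nu_k'$. By (6) and the induction hypothesis, $\int f\,d\nu_k\le\int f\,d\nu_k'$ for all $f\in\mathcal C$. Let $\Sigma_a$ be the sum of the points of a Poisson process with intensity $(1-a)\nu_k+a\nu'_k$. Then

$$
Ef(\Sigma_1)-Ef(\Sigma_0)=\int_0^1E\int[f(\Sigma_a+y)-f(\Sigma_a)]\,(\nu_k'-\nu_k)(dy)\,da.
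$$

For finite intensities this follows by differentiating in $a$. It extends to our case by discarding small points and using dominated convergence, because $f$ is Lipschitz and both intensities have first moment one. The bracket belongs to $\mathcal C$ as a function of $y$, so the right side is non-negative. This completes the induction. Now take $f(v)=1-e^{-tv}$ and let $k\to\infty$.

**Step 4: continuity.** Let $\mu_j\to\mu$ monotonically. By Step 3 and the bound on the means, the corresponding laws converge weakly to that of some $\tilde A$. This is a solution at $\mu$, and its exponent $\tilde\Psi$ lies entirely on one side of $\Psi$. If $b\le1$, both solutions vanish by Step 1.

If $b>1$, both exponents are positive by Steps 2 and 3. Take $\zeta,A,\tilde A$ independent. Using (7) and replacing $t$ by $Vt$,

$$
\int_0^\infty\Psi\,(1-e^{-\tilde\Psi})\,\frac{dt}{t^2}
=E\int_0^\infty(1-e^{-t})(1-e^{-t\zeta A\tilde A})\,\frac{dt}{t^2}.
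$$

The right side is finite, since $1-e^{-y}\le\sqrt y$, and it is symmetric in $A$ and $\tilde A$. Therefore

$$
\int_0^\infty\Psi\tilde\Psi\left[\frac{1-e^{-\tilde\Psi}}{\tilde\Psi}-\frac{1-e^{-\Psi}}{\Psi}\right]\frac{dt}{t^2}=0.
$$

As $(1-e^{-y})/y$ is strictly decreasing, the integrand has one sign, and so $\tilde\Psi=\Psi$. Thus the law of $V$ is weakly continuous in $\mu$. Continuity of (3) follows as in the proof of Lemma 5.1.

**Step 5: large $\mu$.** Fix $\mu_0>(8\pi)^{-1/2}$, with exponent $\Psi_0$. Since $E\zeta=\infty$, (7) gives $\Psi_0(t)\to\infty$ as $t\to\infty$. For $\mu\ge\mu_0$, Step 3 gives

$$
\Pr[A\le1/t]\le e^{1-\Psi_0(t)}.
$$

Hence $V$ has a continuous distribution function $H$, and $V\to\infty$ in probability as $\mu\to\infty$. For any $v>0$ we have $m(V)\ge v\,(H(V)-H(v))_+$, and $H(V)$ is uniform. So $F(\mu)\le H(v)+1/v$. Let $\mu\to\infty$ and then $v\to\infty$. ∎

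### 5.2 Proof of Theorem 2.2

We work in the following model, denoted $\mathcal M(s,\theta)$. The intruder sees the unordered list $\{X_1,\dots,X_n\}$, the numbers $W_i=X_i+sU_i$ with independent standard normal $U_i$, and sets $S_i$. The set $S_i$ contains $X_i$, and contains each other listed value independently with probability $\theta$. The risks are defined as before. They are non-increasing in $\theta$, since the intruder can enlarge the sets at random. We need four lemmas.

**Lemma 5.2.** *Let $r$ be of order $n\log n$. There are $s_\pm\sim\sigma/\sqrt{qr}$ and $\theta_\pm\sim e^{-pr/n}$ such that each of $D_n(r,C)$ and $D_n^{\rm all}(r)$ lies, up to $o(1)$, between the corresponding risks in $\mathcal M(s_-,\theta_-)$ and $\mathcal M(s_+,\theta_+)$.*

*Proof.* Give each row an infinite sequence of noisy entries and an infinite sequence of swapped entries. The releases use the first $K_i\sim\mathrm{Bin}(r,p)$ swapped entries and the first $r-K_i$ noisy ones. Put $N_\pm=\lfloor qr\pm r^{2/3}\rfloor$, and let $K_i^\pm$ be independent Poisson variables with means $pr\pm r^{2/3}$. By Chernoff bounds, with probability tending to one,

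$$
N_-\le r-K_i\le N_+\quad\text{and}\quad K_i^-\le K_i\le K_i^+\quad\text{for all }i.
$$

Let $\mathcal E_\pm$ consist of the list together with the first $N_\pm$ noisy and the first $K_i^\pm$ swapped entries of each row. On the above event, the releases can be formed from $\mathcal E_+$ and independent coins.

In the other direction, each true value is copied $\mathrm{Bin}((n-1)r,\,p/(n-1))$ times. So with high probability all true values occur at least twice, whereas a noisy entry almost surely occurs only once. Hence $\mathcal E_-$ can be formed from the releases with high probability.

In $\mathcal E_\pm$, the numbers of copies of the other values in row $i$ are i.i.d. Poisson. Given the list, the averages $W_i$ and the sets $S_i$ of unseen values, the law of the remaining observations does not depend on which value belongs to which row. So $\mathcal E_\pm$ is equivalent to $\mathcal M(s_\pm,\theta_\pm)$, with

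$$
s_\pm=\sigma/\sqrt{N_\pm},\qquad \theta_\pm=\exp\big(-(pr\pm r^{2/3})/(n-1)\big).\qquad∎
$$

The density of $W_i$ is $h=g*\phi_s$. As $s\to0$, we have $h\to g$ in $L^1$, and $h(w+O(s))\to g(w)$ at every continuity point $w$ of $g$.

Fix $M<\infty$. Call an edge of the graph of Section 2.1 *short* if its mark lies in $[-M,M]$, and *long* otherwise. Let $\mathcal N_k$ be the ball of radius $k$ about row 1 in the graph of short edges, with its marks but without vertex labels.

**Lemma 5.3.** *Let $s\to0$, $\theta\to0$ and $ns\theta\to\lambda\in(0,\infty)$. Let $w$ be a continuity point of $g$ with $g(w)>0$. Given $W_1=w$, the ball $\mathcal N_k$, jointly with its set of true edges, converges in total variation to $\mathcal T_{k,M}$ with its true edges, under $\mathbb P_1$ with $\mu=\lambda g(w)$.*

*Proof.* The conditional density of $U_1$ is $g(w-su)\phi(u)/h(w)$, which tends to $\phi$ in $L^1$. Explore the ball one vertex at a time. When either the row or the value of an individual $j$ is reached, reveal both $X_j$ and $U_j$.

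At each step an unrevealed individual is joined with conditional probability at most $\theta$. So after boundedly many steps the unrevealed individuals are i.i.d., with their original density multiplied by $1+O(\theta)$.

Describe an individual found at the next step by the mark $u$ of the false edge leading to it and the mark $u'$ of its own true edge. These pairs form a binomial process on $[-M,M]\times\mathbb R$, with $n-O(1)$ trials. Up to a factor $1+o(1)$, its mean density is

$$
ns\theta\,g(W_i-su)\,\phi(u')\qquad\text{or}\qquad ns\theta\,g(X_j+su-su')\,\phi(u'),
$$

according as we explore from row $i$ or from the value $X_j$. Both tend to $\mu\phi(u')$ in $L^1$, because $g$ is bounded and all explored vertices lie within $kMs$ of $w$. The process therefore converges in total variation to the Poisson process with that intensity.

A further false edge among boundedly many revealed individuals has probability $O(\theta)$. Since $\mathcal T_{k,M}$ is almost surely finite, the lemma follows. ∎

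Define the edge weights

$$
L_{ij}=\frac{\mathbb I(X_j\in S_i)\,\phi_s(W_i-X_j)}{n\theta\,h(W_i)}.
$$

The posterior probability of an assignment of values to rows is the product of its weights divided by the permanent $\operatorname{per}L$. Let $P_{ij}$ be the posterior probability of the edge from row $i$ to the listed value $X_j$.

We compare the posterior with the monomer–dimer model of Heilmann and Lieb [15]. Fix $\delta>0$. For a weighted graph $H$, let $\Xi(H)$ be the sum, over all matchings of $H$, perfect or not, of the product of the edge weights times a factor $\delta$ for each unmatched vertex. Write $\Xi$ for this sum on the graph of short edges. Let $Q_{ij}$ be the fraction of $\Xi$ contributed by the matchings that contain $(i,X_j)$. As functions of a row and a listed value, both $P_{ij}$ and $Q_{ij}$ are determined by the observations.

The next lemma is the main step. Integrating along a family of channels is the idea behind the area theorem of coding theory [16], and identity (11) resembles the mismatched estimation formula of [17].

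**Lemma 5.4.** *Suppose that $g$ vanishes outside $[-x_0,x_0]$, that $s\to0$, and that $ns\to\infty$. Write $E_\ell$ for expectation when $\theta=\ell/(ns)$. Given $0<\ell_0<\ell_1$ and $\epsilon>0$, there are $\delta>0$ and $M<\infty$ such that, for all large $n$,*

$$
\int_{\ell_0}^{\ell_1}E_\ell\sum_j(P_{1j}-Q_{1j})^2\,\frac{d\ell}{\ell}\le6\epsilon.
$$

*Proof.* Put $\Delta(\ell)=E_\ell[\log\Xi-\log\operatorname{per}L]$ and $a=2x_0/\ell$. We bound $\Delta$ from both sides and then compute its derivative.

*Upper bound.* Given the list, consider the reference law under which the $W_i$ are i.i.d. with density $h$ and every value enters every $S_i$ independently with probability $\theta$. The actual observations have density $(n^n/n!)\operatorname{per}L$ with respect to it. Relative entropy is non-negative, so

$$
E_\ell\log\operatorname{per}L\ge\log(n!/n^n)\ge-n.
$$

Let $\Xi^*\ge\Xi$ be the sum over matchings when long edges are also allowed, and put

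$$
\Gamma(x,y)=\int\frac{\phi_s(w-x)\phi_s(w-y)}{h(w)}\,dw.
$$

This kernel is symmetric and positive semidefinite, and $\int\Gamma(x,y)g(y)\,dy=1$. So its eigenvalues on $L^2(g)$ lie in $[0,1]$. For $s\le x_0$, its trace satisfies

$$
\kappa=\int\Gamma(x,x)g(x)\,dx\le\int\max_{|x|\le x_0}\phi_s(w-x)\,dw\le\frac{2x_0}{s}.
$$

Given $X_1,\dots,X_n$, the rows of $L$ are independent. The conditional mean of $L_{ij}$ is $\Gamma(X_i,X_j)/n$ for $i\ne j$, and $\Gamma(X_i,X_i)/(n\theta)$ for $i=j$.

Regard a matching as a set of arrows $i\to j$ on $\{1,\dots,n\}$. It splits into disjoint paths and cycles. In the expected product of its weights, each edge contributes $1/n$, and each path contributes a further factor $1$. A loop contributes $\kappa/\theta$. A longer cycle contributes the trace of a power of $\Gamma$, which is at most $\kappa$. So every cycle contributes at most $na$, and $na\ge1$.

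Choose the $d$ unmatched rows, and assign values to the others one at a time. At each step at most one of the free values closes a cycle. Hence

$$
E_\ell\,\Xi^*\le\sum_{d=0}^n\binom nd\delta^{2d}\prod_{j=d}^{n-1}\Big(a+\frac jn\Big)
\le\Big(1+\frac{\delta^2}{a}\Big)^n\prod_{j=0}^{n-1}\Big(a+\frac jn\Big).
$$

By Jensen's inequality,

$$
\frac{\Delta(\ell)}n\le\frac{\delta^2}a+1+\int_0^1\log(a+u)\,du. \tag{9}
$$

These bounds, with $\Xi\ge\delta^{2n}$ and $\operatorname{per}L\le\Xi^*$, also show that both logarithms in $\Delta$ are integrable.

*Lower bound.* Adding an edge of weight $L_{ij}$ multiplies the sum over matchings by at most $1+L_{ij}/\delta^2$. Thus

$$
\operatorname{per}L\le\Xi^*\le\Xi\prod_{\rm long}(1+L_{ij}/\delta^2).
$$

The long false edges have expected total weight $(n-1)\varepsilon_M$. For the true edges we use $\log(1+y)\le\sqrt y$, the bound $E_\ell L_{ii}\le a$, and the Cauchy–Schwarz inequality. This gives

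$$
\frac{\Delta(\ell)}n\ge-\frac{\varepsilon_M}{\delta^2}-\frac{\sqrt{a\varepsilon_M}}{\delta}. \tag{10}
$$

*The derivative.* The parameter $\theta$ enters in two ways. It is the probability of each false edge, and deleting the edge $(i,X_j)$ multiplies $\Xi$ by $1-Q_{ij}$. It also divides every weight. Differentiating the finite sum over patterns of false edges gives

$$
\ell\frac{d}{d\ell}E_\ell\log\Xi=E_\ell\Big[-\sum_{i\ne j}\log(1-Q_{ij})-\sum_{i,j}Q_{ij}\Big].
$$

We use this in integrated form, obtained by first conditioning on all $(X_i,W_i)$ and then applying Tonelli's theorem to each sum. The same identity holds for $\operatorname{per}L$, with $P$ in place of $Q$.

Given the observations, an edge is false with probability $1-P_{ij}$. So for any non-negative array $f_{ij}$ determined by the observations,

$$
E_\ell\sum_{i\ne j}f_{ij}=E_\ell\sum_{i,j}(1-P_{ij})f_{ij},
$$

with $0\cdot\infty=0$. Subtracting the two derivatives, we find

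$$
\ell\,\Delta'(\ell)=E_\ell\sum_{i,j}\Big[(1-P_{ij})\log\frac{1-P_{ij}}{1-Q_{ij}}+P_{ij}-Q_{ij}\Big]
\ge\frac n2\,E_\ell\sum_j(P_{1j}-Q_{1j})^2. \tag{11}
$$

Here we used $x\log(x/y)-x+y\ge\frac12(x-y)^2$ for $x,y\in[0,1]$.

Since $\int_0^1\log u\,du=-1$, we can choose $\ell_2>\ell_1$ so large that the last two terms of (9) sum to at most $\epsilon$ at $\ell_2$. Next choose $\delta$ so that the first term is at most $\epsilon$ there. Finally choose $M$ so that the right side of (10) is at least $-\epsilon$ at $\ell_0$. For large $n$ we have $\ell_2<ns$, and then $\Delta(\ell_2)-\Delta(\ell_0)\le3\epsilon n$. Integrating (11) proves the lemma. ∎

The last lemma is the familiar locality of the monomer–dimer model. We give the short argument, in the manner of [18, 19].

**Lemma 5.5.** *Let $s\to0$, $\theta\to0$ and $ns\theta\to\lambda\in(0,\infty)$, with $\delta$ and $M$ fixed. There are numbers $Q_{1j}^{(k)}$, computed from $W_1$ and $\mathcal N_k$ and vanishing off the short edges, such that*

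$$
\lim_{k\to\infty}\limsup_{n\to\infty}E\max_j|Q_{1j}-Q_{1j}^{(k)}|=0.
$$

*Proof.* Put $\rho(v,H)=\Xi(H)/\Xi(H-v)$. Splitting according to the partner of $v$ gives

$$
\rho(v,H)=\delta+\sum_{v'\sim v}\frac{L_{vv'}}{\rho(v',H-v)}. \tag{12}
$$

When $v$ is row 1 and $H$ is the graph of short edges, the $Q_{1j}$ are the terms of this sum divided by $\rho(v,H)$.

On a rooted tree define $\rho_0^-=\delta$, $\rho_0^+=\infty$ and

$$
\rho^\pm_{l+1}(v)=\delta+\sum_{v'\text{ child of }v}L_{vv'}/\rho_l^\mp(v').
$$

If $\mathcal N_k$ is a tree with root $o$, induction in (12) shows that $\rho^-_{k-1}(v)\le\rho(v,H-o)\le\rho^+_{k-1}(v)$ for each child $v$ of $o$. Define $Q^{(k)}$ by using $\rho^-_{k-1}(v)$ in place of $\rho(v,H-o)$. Set $Q^{(k)}=0$ if $\mathcal N_k$ is not a tree.

Within $\mathcal N_k$, an edge with mark $u$ has weight $(1+o(1))\phi(u)/\mu$, where $\mu=\lambda g(W_1)$. By Lemma 5.3, it remains to show that the two bounds have a common limit on the $\mathbb P_1$-tree of short edges with weights $\phi(u)/\mu$.

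The bounds are monotone in $l$, with limits $\rho^-\le\rho^+$. Let $o\setminus v$ denote the tree with the branch at $v$ removed. Then

$$
1-\frac{\delta}{\rho^\pm(o)}=\sum_{v\text{ child of }o}\frac{L_{ov}}{L_{ov}+\rho^\mp(v)\,\rho^\pm(o\setminus v)}.
$$

For the true child, the tree at $v$ and the tree $o\setminus v$ are independent with law $\mathbb P_0$, and independent of the mark. For the sum over false children, the Mecke formula gives the same statement with $\mathbb P_1$. Exchanging the two trees shows that the right side has the same expectation for both signs. Hence $\rho^+(o)=\rho^-(o)$ almost surely, which forces $\rho^+(v)=\rho^-(v)$ for every child $v$. ∎

*Proof of the theorem.* Let $D(C)$ denote the one-record risk in $\mathcal M(s,\theta)$. We prove that

$$
s\to0,\quad\theta\to0,\quad ns\theta\to\lambda\in(0,\infty)\quad\Longrightarrow\quad D(C)\to\int_CF(\lambda g)\,g. \tag{13}
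$$

Approximating $C$ by finite unions of intervals, and using $h\to g$ in $L^1$, shows that $\Pr[\mathbb I_C(X_1)\ne\mathbb I_C(W_1)]\to0$. So we may replace the event $X_1\in C$ by $W_1\in C$.

*Lower bound.* By Lemmas 5.1 and 5.3, the probability that $W_1\in C$ and the rule (5) succeeds tends to $\int_CF_{k,M}(\lambda g)g$. Letting $k,M\to\infty$ gives the lower bound in (13). The same lemmas show that any rule which picks a neighbour of row 1 using only $(W_1,\mathcal N_k)$ succeeds with probability at most $\int F(\lambda g)g+o(1)$.

*Upper bound for $C=\mathbb R$ and compactly supported $g$.* Take $0<\ell_0<\ell_1<\lambda$ and $\epsilon>0$. By Lemma 5.4, there are $\delta$, $M$ and numbers $\ell^{(n)}\in[\ell_0,\ell_1]$ such that

$$
E_{\ell^{(n)}}\max_j|P_{1j}-Q_{1j}|\le\epsilon
$$

for all large $n$. Replacing $\theta$ by the smaller number $\ell^{(n)}/(ns)$ can only increase the risk. Given any subsequence, pass to a further one along which $\ell^{(n)}\to\ell$.

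Let $\hat\jmath$ be the neighbour that maximizes $Q^{(k)}_{1j}$. If there is no neighbour, make no guess and read $P_{1\hat\jmath}$ as zero. The optimal success probability is

$$
E\max_jP_{1j}\le EP_{1\hat\jmath}+2E\max_j|P_{1j}-Q^{(k)}_{1j}|.
$$

The first term is the success probability of a rule based on $(W_1,\mathcal N_k)$. By Lemma 5.5, letting $n\to\infty$ and then $k\to\infty$ bounds the right side by $\int F(\ell g)g+2\epsilon$. Therefore

$$
\limsup D(\mathbb R)\le\sup_{\ell_0\le\ell\le\lambda}\int F(\ell g)g.
$$

Let $\ell_0\uparrow\lambda$ and use the continuity of $F$.

*Upper bound for general $g$.* Let $\gamma=\Pr[|X_1|\le x_0]>0$, and tell the intruder the values of all individuals with $|X_i|>x_0$. The remaining $n'\sim\mathrm{Bin}(n,\gamma)$ individuals form the same model with density $g\,\mathbb I_{[-x_0,x_0]}/\gamma$. The observations involving the revealed individuals carry no further information about their assignment. Since $n's\theta\to\gamma\lambda$ in probability,

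$$
\limsup D(\mathbb R)\le1-\gamma+\int_{-x_0}^{x_0}F(\lambda g)g.
$$

Let $x_0\to\infty$.

*Upper bound for general $C$.* Use an arbitrary estimator when $W_1\in C$, and the rule (5) otherwise. The bound for $\mathbb R$ gives

$$
\limsup D(C)+\int_{C^c}F_{k,M}(\lambda g)g\le\int F(\lambda g)g.
$$

Letting $k,M\to\infty$ completes the proof of (13).

For the value of $r$ in the theorem,

$$
s_\pm\sim\sigma\sqrt{\frac{2p}{qn\log n}},\qquad\theta_\pm\sim e^{-c}\sqrt{\frac{\log n}n},
$$

so $ns_\pm\theta_\pm\to\lambda$. Lemma 5.2 and (13) give the stated limit. Condition (4) is $\lambda g(x)\le(8\pi)^{-1/2}$, so the next two assertions follow from Theorem 2.1. The case $c_n\to-\infty$ follows from monotonicity in $r$ and the fact that $F(\mu)\to0$ as $\mu\to\infty$. ∎

### 5.3 Proof of Theorem 2.3

Let $D^{\rm all}$ denote the risk for the whole data-set in $\mathcal M(s,\theta)$. We show that

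$$
s\to0,\quad\theta\to0,\quad n^2s\theta^2\to\beta\in(0,\infty)\quad\Longrightarrow\quad
D^{\rm all}\to\exp\Big(-\frac{\beta}{\sqrt\pi}\int g^2\Big). \tag{14}
$$

The optimal estimator is the assignment of greatest weight, which is almost surely unique. It is wrong exactly when some cycle of false edges has greater weight than the true edges it replaces.

Consider a cycle $i_1,\dots,i_k$, with $i_{k+1}=i_1$. Given the $X_i$, the normal tail bound shows that it has this property with probability at most

$$
\theta^k\exp\Big(-\sum_{l=1}^k\frac{(X_{i_l}-X_{i_{l+1}})^2}{8s^2}\Big).
$$

Drop one term of the sum and integrate successively. The expected number of such cycles with $k\ge3$ is then at most

$$
\sum_{k\ge3}(n\theta)^k\big(\sqrt{8\pi}\,s\|g\|_\infty\big)^{k-1}=O(\sqrt s),
$$

since $n\theta=O(s^{-1/2})$.

Call a pair $\{i,j\}$ an *inversion* if $(X_i-X_j)(W_i-W_j)<0$. A cycle of length two improves the weight exactly when it is an inversion and both its false edges are present. If $I_n$ is the number of inversions, it follows that

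$$
D^{\rm all}=E(1-\theta^2)^{I_n}+o(1).
$$

The density of $X_1-X_2$ is bounded and continuous, and equals $\int g^2$ at zero. So a given pair is an inversion with probability

$$
\Pr\big[\sqrt2\,sU>|X_1-X_2|\big]\sim\frac{2s}{\sqrt\pi}\int g^2. \tag{15}
$$

Given $(X_1,U_1)$, the pair $\{1,2\}$ is an inversion with probability at most $s\|g\|_\infty(|U_1|+1)$. Two pairs sharing an index are therefore both inversions with probability $O(s^2)$, and $\operatorname{Var}I_n=O(n^2s+n^3s^2)$. As $n^2s\to\infty$, Chebyshev's inequality gives $\theta^2I_n\to\beta\int g^2/\sqrt\pi$ in probability. This proves (14).

For the value of $r$ in the theorem, $n^2s_\pm\theta_\pm^2\to2\sigma\sqrt{p/(3q)}\,e^{-2c}$. Apply Lemma 5.2. ∎

### 5.4 Proof of Theorem 2.4

The swapped entries can now be simulated from the list alone. The risks are therefore at most those in $\mathcal M(s,1)$ with $s=\sigma/\sqrt r$, and hence at most those in $\mathcal M(s,\theta)$ for any $\theta\le1$. By monotonicity we may assume that $r\to\infty$.

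If $r=o(n^2)$, take $\theta=\lambda/(ns)\to0$ in (13), and then let $\lambda\to\infty$. This gives $D_n(r)\to0$. If $r=o(n^4)$, take $\theta^2=\beta/(n^2s)\to0$ in (14), and then let $\beta\to\infty$. This gives $D_n^{\rm all}(r)\to0$.

Conversely, suppose that $r/n^2\to\infty$. With high probability, the intruder recovers the list from the repeated entries and finds at least $\lfloor qr/2\rfloor$ noisy entries in every row. Average that many in each row, and match the averages to the list by rank. A row is matched correctly unless it belongs to an inversion. By (15), row 1 belongs to an inversion with probability $O(n/\sqrt r)$, and some inversion exists with probability $O(n^2/\sqrt r)$. This proves the two remaining assertions. ∎
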